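# Accelerated Newton Greedy Pursuit: Tight Query and Sparsity Bounds under Restricted Strong Convexity and a Restricted Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton greedy pursuit converges superlinearly, but only near its target, only down to an error floor, and only if an NP-hard subproblem is solved accurately. We determine what it costs a second-order method to come within $\epsilon$ of the best $k$-sparse objective value from any $k$-sparse starting point. Suppose that on subspaces of $O(\kappa k)$ coordinates the Hessian is $\gamma$-Lipschitz and has eigenvalues in $[m,\kappa m]$. Let $E_0$ bound the initial gap and put $N=\gamma\sqrt{E_0/m^3}$. We give a method with $O(\kappa k)$-sparse iterates and no NP-hard subproblem that uses

$$O\Big(\min\{N^{2/7},\,N^{1/5}k^{3/10}\}+\log\log\big(16+m^3/(\gamma^2\epsilon)\big)\Big)$$

second-order queries. For $N\ge1$, $\kappa\ge3N^{3/5}$, $\epsilon\le E_0/10$ and large enough dimension, this is optimal up to an absolute constant, even among randomized methods with dense iterates. We also determine the least support size attainable with polynomially many queries and unlimited computation: it is $\Theta(k\min\{\kappa,1+\sqrt N\})$. The second term is attained by a regularized Newton greedy pursuit with exact subproblems.

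## 1. Introduction

Many estimation tasks in high dimension take the form

$$f^*=\min_{x\in\mathbb R^p} f(x)\quad\text{s.t. }\|x\|_0\le k. \tag{1}$$

The problem is NP-hard already for least squares [17]. One therefore looks for a point $\hat x$ with $f(\hat x)\le f^*+\epsilon$ and a moderately larger support. Two costs matter: the number of evaluations of $f$ and its derivatives, and the size of the support.

For first-order greedy methods both costs depend on the restricted condition number $\kappa$. Iterative hard thresholding works with $O(\kappa^2k)$ nonzeros [8]. Axiotis and Sviridenko [3] reduced this to $O(\kappa k)$, with an iteration count of order $\kappa\log(1/\epsilon)$. Under a small-set expansion hypothesis, no polynomial-time method can lower the exponent of $\kappa$ in the support size [11].

Yuan and Liu [20] brought the Hessian into greedy selection. Their Newton Greedy Pursuit (NTGP) repeatedly minimizes the Taylor model

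$$Q_f(v;x)=f(x)+\langle\nabla f(x),v-x\rangle+\tfrac12(v-x)^\top\nabla^2f(x)(v-x)$$

over sparse $v$. Under a restricted Lipschitz Hessian they proved local quadratic convergence, up to an error proportional to the gradient at the target. Later work established global convergence to stationary points, with an eventual quadratic rate [21]. These results do not bound the number of Newton steps needed to reach $f^*+\epsilon$.

Without a sparsity constraint, the question is settled. The global phase costs the $2/7$-th power of a dimensionless Hessian-Lipschitz constant, and the local phase costs $\log\log(1/\epsilon)$ [2, 4, 9, 16].

**Our contribution.** We answer the question for (1), and also determine the support size. Let $m$ and $\gamma$ be the restricted strong convexity and Hessian-Lipschitz constants (Definition 1), and let $N$ be as in the abstract.

- *Queries.* Under restricted assumptions of order $O(\kappa k)$, Accelerated Newton Greedy Pursuit (ANGP) reaches $f^*+\epsilon$ with $O(\kappa k)$ nonzeros and $O(\min\{N^{2/7},N^{1/5}k^{3/10}\})$ queries, plus a doubly logarithmic term (Theorem 1). It needs no warm start, no small gradient at the target and no lower bound on the target's entries.
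- *Optimality.* For $N\ge1$, $\kappa\ge3N^{3/5}$, $\epsilon\le E_0/10$ and $p\ge N^{2/7}$, this count is optimal with no logarithmic gap (Corollary 2). In this range the global phase is cheaper than in the unconstrained problem exactly when $k\ll N^{2/7}$.
- *Support.* With exact sparse subproblems, $O((1+\sqrt N)k)$ nonzeros suffice for every $\kappa$ (Theorem 3). Going below a small multiple of $k\min\{\kappa,\sqrt N\}$ takes exponentially many queries as $k\to\infty$ (Theorem 5).

The closest work concerns convex minimization over an $\ell_1$ ball under Euclidean smoothness [13, 15]. Loginov et al. [13] obtained the second-order exponent $1/5$ in that setting, up to logarithms. Their method has dense iterates and needs convexity and smoothness on the whole ball.

We follow their scheme of alternating regularized Taylor steps with cuts, which builds on [10, 18]. Our main new ingredient is that an accelerated step of weight $\alpha$ needs only $O(\alpha\kappa k)$ new coordinates. The $O(1/\alpha)$ steps that halve the gap therefore fit in one support of size $O(\kappa k)$. A different choice of centers removes the logarithms, and a penalized invariant gives superlinear convergence with no error floor.

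**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The vector $x_I$ is the restriction of $x$ to an index set $I$, and $\nabla^2_If$ is a principal submatrix of the Hessian. The vector $\nabla_sf$ keeps the $s$ entries of $\nabla f$ of largest magnitude. We let $\tau(x)$ be the $\ell_1$ norm of $x$ outside its $k$ entries of largest magnitude. A *query* at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. Throughout, $1\le k\le p$ and $t_+=\max\{t,0\}$. The constants $c$, $C$ and those hidden in $O(\cdot)$ are absolute.

## 2. Accelerated Newton Greedy Pursuit

We first describe the rule that provides acceleration. We then give the outer loop and its guarantee, followed by the inner loop and a variant with exact subproblems.

### 2.1. Locating a point from deep cuts

Fix an origin $x$ and a margin $\Delta>0$. Let $\pi_0$ be the Laplace density proportional to $\exp(-6\|v-x\|_1/\Delta)$. A *center* $z_j$ is any point within distance $\Delta/4$ of the mean of $\pi_j$. After choosing $z_j$ we receive a unit vector $g_j$, called a *cut*, and set

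$$\pi_{j+1}(v)\propto\pi_j(v)e^{-\ell_j(v)},\qquad \ell_j(v)=\big(2+4\langle g_j,v-z_j\rangle/\Delta\big)_+ .$$

The cut is *valid for $u$* if $\langle g_j,u-z_j\rangle\le-\Delta$. If $x$ and all cuts so far are supported in $W$, then so is the mean, by symmetry. We always choose the center with support in $W$.

**Lemma 1.** *If the first $j$ cuts are valid for $u$, then*

$$j\le\min\big\{42\|u-x\|_1/\Delta,\ 126\|u-x\|^2/\Delta^2\big\}.$$

The proof is in Appendix A.1. It combines exponential weighting [12] with prediction by the mean of a log-concave posterior [6].

### 2.2. The ANGP algorithm

The inputs are the constants $m,M,\gamma>0$ of Definition 1, a $k$-sparse $x^{(0)}$, a bound $E_0\ge f(x^{(0)})-f^*$, and $0<\epsilon<E_0$. Put $\kappa=M/m$. For a gap bound $E$ define

$$r(E)=\sqrt{\frac{12E}{m}},\qquad \lambda(E)=\frac{E}{8\sqrt{2k}\,r(E)}=\sqrt{\frac{mE}{1536k}},\qquad N(E)=\gamma\sqrt{\frac{E}{m^3}} .$$

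Thus $N=N(E_0)$. Let $\omega_f(t)=\min\{\gamma t^2/2,Mt\}$ and $\Psi_f(t)=\int_0^t\omega_f$.

Algorithm 1 calls a routine Halve, given in §2.4, which halves the gap of an objective $F$. Once the Taylor model is accurate, Halve is run on a stored model, and this costs no queries.

> **Algorithm 1: ANGP.**
>
> Set $x=x^{(0)}$ and $E=E_0$. While $E>\epsilon$, perform the following *stage*.
>
> 1. Set $R=r(E)$ and $x'=\mathrm{Halve}(f,x,E)$.
> 2. If $E\le3\gamma R^3$, set $(x,E)\leftarrow(x',E/2)$.
> 3. Otherwise store the model $F(v)=Q_f(v;x)+\Psi_f(\|v-x\|)$, whose *anchor* is the current $x$. With $F$ and $R$ fixed, repeat $(x,E)\leftarrow(\mathrm{Halve}(F,x,E),E/2)$ while $E>\max\{\epsilon,3\gamma R^3\}$.
>
> Stop early if Halve returns a vector with more than $10^4\kappa k$ nonzeros.
>
> **Output:** among all points at which $f$ or a stored model was evaluated, a point $\hat x$ with the least recorded value.

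In case 3 the point $x'$ is not used as an iterate. Computing it ensures that either the anchor is within $R$ of the target or a value at most $f^*$ has been recorded.

### 2.3. Sparse recovery analysis

**Definition 1.** *A twice continuously differentiable $f$ is $(m,M,\gamma)$-regular of order $s$ if, whenever $|I|\le s$ and $x,y$ are supported in $I$, the eigenvalues of $\nabla^2_If(x)$ lie in $[m,M]$ and*

$$\|\nabla^2_If(x)-\nabla^2_If(y)\|\le\gamma\|x-y\|.$$

The eigenvalue bounds are the usual restricted strong convexity and smoothness conditions. The last condition is the restricted Lipschitz Hessian property of [20]. Define

$$\mathcal T(N)=\min\{N^{2/7},N^{1/5}k^{3/10}\},\qquad \mathcal T(N,\kappa)=\min\{\mathcal T(N),\kappa^{1/2},(\kappa k)^{1/3}\},$$

$$\Lambda=\log\log\big(16+m^3/(\gamma^2\epsilon)\big).$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $f$ is $(m,M,\gamma)$-regular of order $s=\lceil C\kappa k\rceil$, then all queries and the output of ANGP are $(s-k)$-sparse, and $f(\hat x)\le f^*+\epsilon$. The number of queries is*

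$$O\big(\mathcal T(N)+\Lambda\big).$$

*If $\epsilon\ge E_0/10$, it is also $O(1+\mathcal T(N,\kappa))$.*

The proof is in Appendix A.3.

**Corollary 1.** *Under the same assumptions, every $k$-sparse $\bar x$ satisfies*

$$\|\hat x-\bar x\|\le 2\|\nabla_sf(\bar x)\|/m+\sqrt{2\epsilon/m}.$$

Indeed, strong convexity gives $\frac m2d^2\le\epsilon+\|\nabla_sf(\bar x)\|d$ for $d=\|\hat x-\bar x\|$.

**Remark 1.** Corollary 1 has the form of the estimation bound in [20], and it holds from any $k$-sparse start. The guarantee on the objective has no gradient term at all. The price is a larger support and a higher order of regularity than in [20]. Theorem 5 shows that enlarging the support is unavoidable in general.

### 2.4. Regularized quadratic model

Halve uses a smoothness constant $L$, local models $q_y$, an error modulus $\omega$ and a horizon $T$, chosen as follows.

| Objective $F$ | $L$ | $q_y$ | $\omega(t)$ | $T$ |
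|---|---|---|---|---|
| $f$ | $M$ | $Q_f(\cdot\,;y)$ | $\omega_f(t)$ | $\lceil\mathcal T(N(E),\kappa)\rceil$ |
| stored model | $3M$ | tangent plane of $F$ at $y$ | $Lt$ | $\lceil\sqrt{L/m}\rceil$ |

Write $r=r(E)$, $\lambda=\lambda(E)$ and $\Psi(t)=\int_0^t\omega$. Set

$$\alpha=1/T,\qquad\delta=\alpha E/24,\qquad a=\alpha\sqrt k\,r,\qquad b=\lceil12La^2/\delta\rceil .$$

Define $\rho>0$ by $\rho\,\omega(\rho)=\delta$, and put $\Delta=\rho/(12\alpha)$ and $C_0=6\cdot10^6$.

> **Algorithm 2: Halve$(F,x,E)$.**
>
> Let $J$ index $k$ entries of $x$ of largest magnitude, and let $\Phi(v)=F(v)+\lambda\|v_{J^c}\|_1$. Set $W=J\cup\operatorname{supp}(x)$ and $\tilde x=x$. Start the rule of §2.1 with origin $x$ and margin $\Delta$. Repeat S1–S4 $C_0T$ times.
>
> **(S1) Build the model.** With $z$ the current center, let $y=(1-\alpha)\tilde x+\alpha z$ and
> $$P(v)=q_y(v)+\lambda\|v_{J^c}\|_1+5\Psi(\|v-y\|).$$
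>
> **(S2) Pursue.** Let $v$ minimize $P$ among vectors supported in $W$. Put
> $$X=P(v)-\Phi(\tilde x)+2\delta,\qquad\mu=\max_{i\notin W}\big(|[\nabla q_y(v)]_i|-\lambda\big)_+,$$
> with $\mu=0$ if $W^c$ is empty. If $X>\delta$ and $\mu a>X$, add a maximizing index to $W$ and repeat S2.
>
> **(S3) Descend.** If $X\le\delta$, set $\tilde x=v$.
>
> **(S4) Cut.** Otherwise let $d=\|v-y\|$, $e=\nabla F(v)-\nabla q_y(v)$ and $h=5\omega(d)(y-v)/d$, with $h=0$ if $d=0$. Let $A$ index the $b$ entries of $e$ of largest magnitude outside $W$, or all of them if fewer remain. Put $g=h+e_{W\cup A}$ and add $A$ to $W$. If $g\ne0$, submit the cut $g/\|g\|$.
>
> **(S5) Round.** After the loop, put $t_0=\lambda/(4L)$. For each $i\notin J$ with $0<|\tilde x_i|<t_0$, replace $\tilde x_i$ by the $\xi\in\{0,t_0\operatorname{sign}\tilde x_i\}$ that minimizes
> $$[\nabla F(\tilde x)]_i(\xi-\tilde x_i)+\tfrac L2(\xi-\tilde x_i)^2+\lambda|\xi|.$$
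> These replacements are simultaneous. Evaluate $F$ at the resulting vector $x^+$ and return it.

**Theorem 2.** *Assume the hypothesis of Theorem 1 and let $\bar x$ solve (1). Consider a call of Halve in which $x$, and the anchor if there is one, have at most $10^4\kappa k$ nonzeros.*

*(a) The call evaluates $F$ and its derivatives at $O(T)$ points, all supported in one set of size $O(\kappa k)$.*

*(b) Suppose that*

$$F(\bar x)\le f^*+E/8,\qquad F(x)+\lambda\tau(x)\le f^*+E, \tag{2}$$

*and that $F>f^*$ at every point evaluated in the call. Then*

$$\|x-\bar x\|\le r,\qquad F(x^+)+\lambda\tau(x^+)\le f^*+E/2,\qquad\|x^+\|_0\le10^4\kappa k .$$

The proof is in Appendix A.2. Step S2 is fully corrective greedy selection, and S5 derandomizes an unbiased sparsification. Both devices are familiar from [19].

**Computational cost.** ANGP calls Halve $O(1+\log(E_0/\epsilon))$ times. Each call solves $O(\kappa k)$ explicit convex programs in $O(\kappa k)$ variables. As is customary for regularized Newton methods, we treat these as solved exactly. Only the Hessian columns indexed by $W$ are read. Each call also needs $O(\sqrt\kappa)$ centers, which can be computed in randomized polynomial time by log-concave sampling (Appendix A.1). Theorem 1 holds for every admissible choice of centers.

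### 2.5. Exact subproblems

NTGP is formulated with a solver for its cardinality-constrained model. Such a solver removes $\kappa$ from the support size. Using the cubic regularization of [18], let

$$G(x,j)\in\arg\min\big\{Q_f(v;x)+\tfrac\gamma6\|v-x\|^3:\ \|v\|_0\le j\big\}.$$

Start from $(x,E)=(x^{(0)},E_0)$ and perform the following stage while $E>\epsilon$.

1. Put $r=r(E)$, $\beta=1/(2+4\sqrt{N(E)})$ and $x'=x$. Repeat $x'\leftarrow G(x',\|x'\|_0+k)$ a total of $\lceil1/\beta\rceil$ times.
2. If $E\le3\gamma r^3$, set $(x,E)\leftarrow(x',E/2)$. Otherwise set $(x,E)\leftarrow(G(x,k),\gamma r^3/3)$.

Query every point produced and return the best one.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $f$ is $(m,\infty,\gamma)$-regular of order $s=\lceil C(1+\sqrt N)k\rceil$, then this method makes $O(\sqrt N+\Lambda)$ queries, all $s$-sparse, and its output satisfies $f(\hat x)\le f^*+\epsilon$.*

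The proof, in Appendix A.4, adapts the segment comparison of [5, 18]. Computing $G$ is NP-hard in general. Quadratics are regular for arbitrarily small $\gamma$, so by [11] this support size cannot be expected in polynomial time.

### 2.6. Example: sparse logistic regression

Let

$$f(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-2v_i\langle w,u_i\rangle}\big)+\frac\eta2\|w\|^2,$$

with $v_i=\pm1$, $\|u_i\|\le1$ and $0<\eta\le1$. The second and third derivatives of $t\mapsto\log(1+e^{-2t})$ are bounded by $1$ in absolute value. Hence $f$ is $(\eta,2,1)$-regular of every order. At the origin we may take $E_0=\log2$, so $N\le\eta^{-3/2}$.

ANGP reaches $f^*+\epsilon$ with $O(k/\eta)$ features and $O(\min\{\eta^{-3/7},(k/\eta)^{3/10}\}+\Lambda)$ queries. With exact subproblems, $O(k\eta^{-3/4})$ features suffice. The lower bounds below concern the whole regular class, and we do not claim that these rates are optimal for the logistic loss.

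## 3. Lower Bounds

Let $\mathcal F$ be the class of functions on $\mathbb R^p$ that are $(m,M,\gamma)$-regular of every order and satisfy $f(0)-f^*\le E_0$. Algorithms may be randomized, may query arbitrary dense points, and may compute without limit. The returned point counts as a query. An algorithm *succeeds* on $f$ if $f(\hat x)\le f^*+\epsilon$ with probability at least $1/2$. Query counts are worst-case.

**Theorem 4.** *Let $\epsilon\le E_0/10$ and $p\ge\mathcal T(N,\kappa)$. Suppose an algorithm succeeds on every $f\in\mathcal F$ whose unconstrained minimizer is $k$-sparse. Its output may be dense.*

*(a) It makes at least $c\,\mathcal T(N,\kappa)$ queries.*

*(b) If $N\ge1$ and $\kappa\ge3$, it makes at least $c\Lambda$ queries.*

The proof is in Appendix A.5. Part (a) uses a smoothed maximum of shifted coordinates [7], with memoryless random shifts and a product kernel as in [13]. What we add is a strongly convex instance with a hidden, exactly sparse minimizer. Part (b) uses nested random perturbations on the line; a similar device appears in [22] for first-order methods.

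If $N\ge1$ and $\kappa\ge N^{3/5}$, then $\mathcal T(N,\kappa)=\mathcal T(N)$. Theorems 1 and 4 therefore give the following.

**Corollary 2.** *Let $N\ge1$, $\kappa\ge3N^{3/5}$, $\epsilon\le E_0/10$ and $p\ge N^{2/7}$. The deterministic and randomized query complexities of reaching $f^*+\epsilon$ are both*

$$\Theta\big(\min\{N^{2/7},N^{1/5}k^{3/10}\}+\Lambda\big).$$

*This holds on $\mathcal F$ with dense queries and output. It also holds on the larger class of Theorem 1 with $O(\kappa k)$-sparse queries and output.*

**Remark 2.** For $\epsilon=E_0/10$ and $p\ge\mathcal T(N,\kappa)$, the same theorems give $\Theta(1+\mathcal T(N,\kappa))$ for all $N$ and $\kappa$.

**Theorem 5.** *Let $1\le S\le c\min\{\kappa,\sqrt N\}$, $p\ge CS^2k$ and $\epsilon\le E_0/10$. An algorithm with $Sk$-sparse output that succeeds on all of $\mathcal F$ makes at least $\frac12\exp(ck/S^2)$ queries.*

The proof is in Appendix A.6.

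**Remark 3.** Fix $\kappa$, $N$ and $\epsilon/E_0\le1/10$. By Theorems 1, 3 and 5, the least ratio $\|\hat x\|_0/k$ attainable with $\mathrm{poly}(k,p)$ queries is $\Theta(\min\{\kappa,1+\sqrt N\})$. When this minimum is bounded, the lower bound comes from $f=\frac m2\|x-\bar x\|^2$, where $\bar x$ has $k$ equal nonzero entries.

## 4. Conclusions

We have determined, up to absolute constants, the second-order query complexity of sparsity-constrained optimization in the range of Corollary 2. We have also determined the support size attainable with polynomially many queries.

Two questions remain. When $\kappa<3N^{3/5}$, our query bounds are shown to match only for a tenfold reduction of the gap. When $\sqrt N\ll\kappa$, we do not know whether a single method can attain both the least support and the least query count. The constants in ANGP are large and we report no experiments, so these are complexity results only.

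## A. Technical Proofs

### A.1. Proof of Lemma 1

We use Grünbaum's inequality for log-concave densities: every closed halfspace containing the mean has mass at least $1/e$ [14].

Let $Z_j=\mathbb E_{\pi_0}\exp(-\sum_{i<j}\ell_i)$, and let $\bar z_i$ be the mean of the log-concave density $\pi_i$. On the halfspace $\langle g_i,v-\bar z_i\rangle\ge0$ we have $\ell_i\ge1$. Hence

$$Z_{i+1}/Z_i\le1-e^{-1}(1-e^{-1})\le e^{-0.26}.$$

Let $\xi$ have independent centered Laplace coordinates of scale $\Delta/6$, and let $\nu$ be the law of $u+\xi$. With $t_l=6|u_l-x_l|/\Delta$, direct integration gives

$$\mathrm{KL}(\nu\|\pi_0)=\sum_l(t_l+e^{-t_l}-1)\le\min\{6\|u-x\|_1/\Delta,\ 18\|u-x\|^2/\Delta^2\}.$$

Validity and the inequality $(t-2)_+\le t^2/8$ give

$$\mathbb E_\nu\ell_i\le\mathbb E(4\langle g_i,\xi\rangle/\Delta-2)_+\le2\,\mathbb E\langle g_i,\xi\rangle^2/\Delta^2=1/9 .$$

By Jensen's inequality, $0.26j\le-\log Z_j\le\mathrm{KL}(\nu\|\pi_0)+j/9$. Since $0.26-1/9>1/7$, the lemma follows. □

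*Computing centers.* On the opposite halfspace $\ell_i\le3$. So $Z_{i+1}/Z_i\ge e^{-4}$ whether or not the cuts are valid, and $\pi_j\le e^{4j}\pi_0$. It follows that

$$\pi_j\big(\|(v-x)_W\|_\infty>t\Delta/6\big)\le|W|e^{4j-t}.$$

The log-density of the $W$-marginal is concave and $(6\sqrt{|W|}+4j)/\Delta$-Lipschitz. A log-concave density on a cube can be sampled to total variation error $\eta$ in time polynomial in the dimension, $1/\eta$, and the product of the side length and the log-Lipschitz constant [1, 14].

By the tail bound, we may truncate to a cube whose side is $\Delta$ times a polynomial. Averaging polynomially many samples then yields a center with failure probability $\eta$, in time $\mathrm{poly}(|W|,j,1/\eta)$.

### A.2. Proof of Theorem 2

**Step 1: model properties.** Fix an index set $I$ of size $O(\kappa k)$, to be bounded in Step 2. We take $C$ in Theorem 1 large enough to cover $I$, the support of $\bar x$ and the support of the anchor together.

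On vectors supported in $I$, the function $F$ is $m$-strongly convex and $L$-smooth. For a stored model this holds because $v\mapsto\Psi_f(\|v\|)$ is convex and its gradient $v\min\{\gamma\|v\|/2,M\}$ is $2M$-Lipschitz.

For $y$ supported in $I$, the model $q_y$ is convex and $L$-smooth on the same subspace. For $v$ in that subspace and $d=\|v-y\|$, Taylor's formula gives

$$\|[\nabla F(v)-\nabla q_y(v)]_I\|\le\omega(d),\qquad|F(v)-q_y(v)|\le\Psi(d). \tag{3}$$

The ratio $\omega(t)/t$ is nondecreasing and at most $L$. Thus $\Psi(d)\le d\,\omega(d)/2$, and

$$P(v)-3d\,\omega(d)\le\Phi(v)\le P(v). \tag{4}$$

**Step 2: growth of the support.** For $i\notin W$ we have $v_i=y_i=0$. Changing coordinate $i$ of $v$ by $t$ raises $\Psi(\|v-y\|)$ by at most $Lt^2/2$. For the index selected in S2 and the better sign, $P$ therefore changes by at most $-\mu|t|+3Lt^2$.

Each addition thus lowers $X$ by at least $\mu^2/(12L)>X^2/(12La^2)$. As long as $X$ stays positive, $1/X$ grows by at least $1/(12La^2)$ per addition. After $b$ additions $X\le\delta$, so S2 adds at most $b$ indices. Step S4 adds at most $b$ more.

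Now $b=\lceil3456\,\alpha kL/m\rceil$ and $T\le2\sqrt{L/m}$. The whole call therefore adds at most $2C_0Tb=O(\kappa k)$ indices. By induction, all sets used stay within the range of Step 1. Each iteration evaluates $F$ only at $y$ and at the final $v$. This proves (a).

**Step 3: a nearby comparator.** Assume the hypotheses of (b), and put $d_0=\|x-\bar x\|$. Let $\bar J\supseteq\operatorname{supp}(\bar x)$ have size $k$. By the choice of $J$,

$$\|x_{\bar J\setminus J}\|_1\le\|x_{J\setminus\bar J}\|_1=\|(x-\bar x)_{J\setminus\bar J}\|_1 .$$

Hence $\|\bar x_{J^c}\|_1\le\sqrt{2k}\,d_0$, and

$$\Phi(\bar x)\le f^*+E/8+Ed_0/(8r),\qquad\Phi(x)\le f^*+E.$$

If $d_0\le r$, take $u=\bar x$. Then $\Phi(u)\le f^*+E/4$.

If $d_0>r$, take $u=x+\theta(\bar x-x)$ with $\theta=r/(2d_0)<1/2$. Then $\frac m2\theta d_0^2\ge mr^2/4=3E$, and strong convexity gives

$$\Phi(u)\le f^*+(1-\theta)(E-3E)+\theta E/8+E/16\le f^*-7E/8. \tag{5}$$

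Since $F(x)>f^*$, we have $\|x_{J^c}\|_1\le E/\lambda=8\sqrt{2k}\,r$. Also $\|x-\bar x\|_1\le\sqrt{2k}\,d_0+\|x_{J^c}\|_1$. In both cases, therefore,

$$\|u-x\|\le r,\qquad\|u-x\|_1\le13\sqrt k\,r,\qquad\|u_{W^c}\|_1\le\sqrt k\,r. \tag{6}$$

The last bound holds throughout the call, because $u_{W^c}=(u-x)_{W^c}$ is supported in $\bar J$.

**Step 4: the cuts are valid.** Consider an execution of S4 with $\Phi(\tilde x)>\Phi(u)+E/8$, and let $W$ be the set before $A$ is added. Put $w=(1-\alpha)\tilde x+\alpha u$. Then

$$\Phi(w)<\Phi(\tilde x)-3\delta,\qquad\|w_{W^c}\|_1\le a,\qquad w-y=\alpha(u-z).$$

Optimality of $v$ gives $[\nabla q_y(v)]_W+\zeta=h$, where $\zeta$ is a subgradient at $v$ of the penalty restricted to $W$. By convexity, and because $J\subseteq W$,

$$\Phi(w)\ge\Phi(v)+\langle h+e_W,w-v\rangle+\sum_{i\notin W}\big([\nabla q_y(v)]_iw_i+\lambda|w_i|+e_iw_i\big).$$

By (3) and the choice of $A$, every entry of $e$ outside $W\cup A$ has magnitude at most $\omega(d)/\sqrt b$. Moreover $a^2/b\le\delta/(12L)\le\rho^2/12$. Since $v_A=0$, we obtain

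$$\Phi(w)\ge\Phi(v)+\langle g,w-v\rangle-\mu a-\omega(d)\rho/2 .$$

Inequality (3) also gives $\langle g,y-v\rangle\ge4d\,\omega(d)$ and $\|g\|\le6\omega(d)$. Combining these bounds with (4) and the exit condition $\mu a\le X$ yields

$$\begin{aligned}
\langle g,w-y\rangle&\le\Phi(w)-P(v)+X-d\,\omega(d)+\omega(d)\rho/2\\
&<-\delta-d\,\omega(d)+\omega(d)\rho/2\ \le\ -\omega(d)\rho/2 .
\end{aligned}$$

The last step uses $\delta\ge\rho\,\omega(d)$ when $d\le\rho$, and $d\,\omega(d)\ge\rho\,\omega(d)$ otherwise. Hence $g\neq0$ and $\langle g/\|g\|,u-z\rangle\le-\rho/(12\alpha)=-\Delta$. The cut is valid for $u$.

**Step 5: counting iterations.** We have $\delta=\alpha mr^2/288$. Therefore $\rho\ge\sqrt{\delta/L}\ge\frac r{17}(\alpha m/L)^{1/2}$. When $F=f$, also $\rho\ge(2\delta/\gamma)^{1/3}\ge\frac r8(\alpha/N(E))^{1/3}$. By the choice of $T$, one of the following cases applies.

- If $T\ge\sqrt{L/m}$, or if $F=f$ and $T\ge N(E)^{2/7}$, then $\rho\ge r\alpha^{3/2}/17$. So $\Delta\ge r\sqrt\alpha/204$.
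- If $F=f$ and $T\ge\min\{(\kappa k)^{1/3},N(E)^{1/5}k^{3/10}\}$, then $\rho\ge r\alpha^2\sqrt k/17$. So $\Delta\ge r\alpha\sqrt k/204$.

In either case, Lemma 1 and (6) allow at most $126\cdot204^2\,T$ initial valid cuts.

By (4), each descent lowers $\Phi(\tilde x)$ by at least $\delta$. Since $f^*<\Phi(\tilde x)\le f^*+E$, there are at most $24T$ descents. The two counts sum to less than $C_0T$, so the hypothesis of Step 4 cannot hold throughout the loop. As $\Phi(\tilde x)$ never increases, the loop ends with

$$\Phi(\tilde x)\le\Phi(u)+E/8 .$$

If $d_0>r$, then (5) gives $F(\tilde x)<f^*$, contrary to hypothesis. Thus $d_0\le r$ and $\Phi(\tilde x)\le f^*+3E/8$.

**Step 6: rounding.** In S5, suppose $\xi$ were drawn from its two values with mean $\tilde x_i$. The expression being minimized would then have expectation at most $(\lambda+Lt_0/2)|\tilde x_i|=\frac98\lambda|\tilde x_i|$. The minimizing choice does at least as well.

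We also have $\lambda\|\tilde x_{J^c}\|_1=\Phi(\tilde x)-F(\tilde x)\le E$. By $L$-smoothness,

$$\Phi(x^+)\le\Phi(\tilde x)+\tfrac18\lambda\|\tilde x_{J^c}\|_1\le f^*+E/2 .$$

Since $\tau(x^+)\le\|x^+_{J^c}\|_1$, this is the second claim of (b).

Finally, $F(x^+)>f^*$ gives $\lambda\|x^+_{J^c}\|_1\le E/2$. Every nonzero entry outside $J$ has magnitude at least $t_0$. Therefore

$$\|x^+\|_0\le k+E/(2\lambda t_0)=k+3072kL/m\le10^4\kappa k. \qquad\square$$

### A.3. Proof of Theorem 1

The early stopping rule and Theorem 2(a) give the sparsity claim. By (3), a stored model is at least $f$ at every recorded point. So the value claim holds if some recorded value is at most $f^*$. Assume that none is.

We show that the algorithm never stops early, and that every stage starts with $f(x)+\lambda(E)\tau(x)\le f^*+E$. This is true initially because $\tau(x^{(0)})=0$. Theorem 2(b) applies to the first call of the stage. Since $\lambda(E/2)\le\lambda(E)$, it preserves the invariant in case 2.

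In case 3, the same call shows that the anchor is within $R$ of $\bar x$. Throughout the inner loop, therefore,

$$F(\bar x)\le f^*+2\Psi_f(R)\le f^*+\gamma R^3/3\le f^*+E/8 .$$

At the anchor $F=f$. By induction, (2) holds in every inner call. Since $f\le F$, the invariant for $f$ holds at the end of the stage. At termination, a value at most $f^*+E\le f^*+\epsilon$ has been recorded.

It remains to count queries. A stage costs $O(1+\mathcal T(N(E),\kappa))$ queries and at least halves $E$. This proves the last claim of the theorem.

Put $\nu=125N(E)$ at the start of a stage, and note that $3\gamma R^3\le\nu E$. Unless the stage is the last, it replaces $E$ by at most $E\min\{1/2,\nu\}$. The next value $\nu'$ thus satisfies

$$\nu'\le\min\{\nu/\sqrt2,\ \nu^{3/2}\}. \tag{7}$$

The costs of the stages with $\nu\ge1/2$ are bounded by a geometric series with sum $O(\mathcal T(N))$. Each later stage costs $O(1)$. After $j$ of them, either the algorithm has ended or $\nu\le2^{-(3/2)^j}$. It ends once $\nu\le125\gamma\sqrt{\epsilon/m^3}$, so there are $O(\Lambda)$ such stages. □

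### A.4. Proof of Theorem 3

Stages with $E\le3\gamma r^3$ come first and have $N(E)\ge1/125$. Each takes $O(\sqrt{N(E)})$ steps, so together they take $O(\sqrt N)$ steps. A step adds at most $k$ nonzeros. Each later stage takes $O(1)$ steps and resets the support size to at most $k$. The recursion (7) holds again. This gives the query and support bounds, and we choose $C$ so that the union of any two supports has size at most $s$.

We may assume that all queried values exceed $f^*$. We prove $f(x)\le f^*+E$ by induction. Taylor's formula gives, for every $j$-sparse $v$,

$$f(G(y,j))\le f(v)+\tfrac\gamma3\|v-y\|^3. \tag{8}$$

Let $\bar x$ solve (1), $d=\|y-\bar x\|$, $D=f(y)-f^*\in(0,E]$ and $y^+=G(y,\|y\|_0+k)$. Take $v=y+\theta(\bar x-y)$ with $0\le\theta\le1/2$. Strong convexity gives

$$f(y)-f(y^+)\ge\theta D+\tfrac m4\theta d^2-\tfrac\gamma3\theta^3d^3. \tag{9}$$

Choose $\theta=\beta\min\{1,r/d\}$. Then $\gamma\theta^2d/3\le\gamma\beta^2r/3\le m/8$, so the decrease is at least $\theta D+m\theta d^2/8$. If $d\le r$, this is at least $\beta D$. If $d>r$, it is at least $m\beta r^2/8\ge\beta D$. Hence $\lceil1/\beta\rceil$ steps halve the gap, which handles the case $E\le3\gamma r^3$.

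Now suppose $E>3\gamma r^3$. If $d=\|x-\bar x\|$ exceeded $r$, then (9) with $y=x$ and $\theta=r/(2d)$ would give a first-step decrease of at least $mr^2/8-\gamma r^3/24>E$. That would produce a value below $f^*$. So $\|x-\bar x\|\le r$, and (8) with $v=\bar x$ gives $f(G(x,k))\le f^*+\gamma r^3/3$. □

### A.5. Proof of Theorem 4

Rescaling $f\mapsto Af(\cdot/B)$ preserves $\kappa$ and $N$, and can set $m$ and $E_0$ to any positive values. Unused coordinates receive the term $\frac m2\|\cdot\|^2$. It suffices to bound the success probability of deterministic algorithms on a random instance.

**Part (a).** Take integers $n\ge100$ and $1\le q\le\min\{k,n/100\}$. Put $U=q/n$ and $\delta=q/n^2$. Let $n'\ge0$ be the largest integer with $\pi:=(1-1/n)^{n'}\ge100q/n$. Then $\pi\le200q/n$.

*The base function.* For each column $j\le n$, toss coins $(j,1),\dots,(j,n+n')$ independently, with heads probability $1/n$. Call a column *blank* if it has no head. This has probability $(1-1/n)^n\pi\ge25q/n$. By Chebyshev's inequality, there are at least $q$ blank columns with probability at least $0.95$. Define

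$$h(x)=\max\Big\{0,\ \frac{q-\sum_jx_j}{n},\ \max_{(j,i)\text{ heads}}(x_j-i\delta)\Big\}.$$

This function is convex and $1$-Lipschitz in $\ell_\infty$, hence also in $\ell_2$.

Let $K$ be the product of $n$ copies of the density $\varphi(t)\propto(1-t^2/\delta^2)_+^5$. Then $h\le h*K\le h+\delta$. Under $K$, put $A_j=\varphi'(\xi_j)/\varphi(\xi_j)$ and $B_j=\varphi''(\xi_j)/\varphi(\xi_j)$. These variables are centered and independent across $j$, with $L^2$ norms $O(\delta^{-1})$ and $O(\delta^{-2})$. For a unit vector $v$,

$$\frac{\partial_vK}{K}=\sum_jv_jA_j,\qquad\frac{\partial_v^2K}{K}=\sum_jv_j^2B_j+\sum_{j\ne l}v_jv_lA_jA_l .$$

These two sums also have $L^2$ norms $O(\delta^{-1})$ and $O(\delta^{-2})$. Placing one derivative on $h$ and the others on $K$ gives $\|\nabla^2(h*K)\|=O(\delta^{-1})$ and $\|\nabla^3(h*K)\|=O(\delta^{-2})$. Put

$$f_0(x)=(h*K)(x)+\|x\|^2/(100n).$$

*Answering queries to $f_0$.* At a query $x$, give coin $(j,i)$ the height $x_j-i\delta$. Expose the unexposed coins in decreasing order of height until a head appears or none remain. If a head appears at height $H$, also expose all coins of height at least $H-3\delta$. The expected number of newly exposed coins is at most $n+4n$.

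Every coin still unexposed then has height below $H-3\delta$, where $H\le h(x)$. So the exposed coins determine $h$ within $\ell_\infty$-distance $3\delta/2$ of $x$. They therefore determine $f_0$ near $x$.

After $t$ queries, the exposed coins of column $j$ form an initial segment, of length $c_j$ say. We have $\mathbb E\sum_jc_j\le5nt$. Call a column *exhausted* if it is fully exposed and blank, and let $D$ be the number of exhausted columns.

The last $n'$ coins of a column are not examined before its first $n$. They are therefore independent of the event $c_j\ge n$, and

$$\mathbb ED\le\pi\sum_j\Pr(c_j\ge n)\le5t\pi\le1000\,tq/n .$$

Let $t\le10^{-6}n$. By Markov's inequality, with probability at least $0.59$ we have both $\sum_j(c_j+1)\le n^2/4$ and $D<q/400$.

On this event every query satisfies $f_0(x)>U/4$. This is immediate if $h(x)>U/4$. Otherwise $\sum_jx_j\ge3q/4$. A column that is not exhausted has an exposed head or an unexposed coin, so $x_j\le h(x)+(c_j+1)\delta$. Such columns contribute at most $q/2$ to the sum, and the exhausted ones contribute at least $q/4$. Thus $D\ge1$ and $\|x\|^2\ge q^2/(16D)>25q$, which again gives $f_0(x)>U/4$.

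*Planting the minimizer.* Let $\bar x$ be the indicator of $q$ blank columns. If there are too few, use any admissible instance instead; this has probability at most $0.05$. We have $h(\bar x)=0$, so $f_0(\bar x)\le\delta+U/100\le U/50$.

Take a smooth convex $\psi$ that equals $U/200$ on $(-\infty,0]$ and the identity on $[U/100,\infty)$, with $\psi''=O(U^{-1})$ and $|\psi'''|=O(U^{-2})$. Define

$$g(x)=\|x-\bar x\|^2/(400n)+U/50,\qquad f=g+\psi(f_0-g).$$

Then $f\ge g+U/200$, with equality at $\bar x$. So $\bar x$ is the unconstrained minimizer and $f^*=U/40$.

Since $g\le f_0/2+U/40$, we have $f=f_0$ on the open set $\{f_0>0.07U\}$. In particular $f(0)=f_0(0)\le2U$, and we take $E_0=2U$. With probability at least $0.54$, the runs on $f$ and $f_0$ coincide, and every query has gap above $U/4-U/40>E_0/10$.

*Regularity.* With $\phi=f_0-g$,

$$\nabla^2f=\psi'(\phi)\nabla^2f_0+(1-\psi'(\phi))\nabla^2g+\psi''(\phi)\nabla\phi\nabla\phi^\top .$$

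So $f$ is strongly convex with $m=1/(200n)$. Where $\psi''(\phi)$ or $\psi'''(\phi)$ is nonzero, we have $f_0\le0.07U$. There $\|x\|^2\le7q$ and $\|\nabla\phi\|=O(1)$. Since $U\ge\delta$, it follows that $\|\nabla^2f\|=O(\delta^{-1})$ and $\|\nabla^3f\|=O(\delta^{-2})$ everywhere. The parameters of the instance are therefore

$$\kappa_f=O(n^3/q),\qquad N_f=O(n^5/q^{3/2}).$$

Choose $n=\lfloor c'\mathcal T(N,\kappa)\rfloor$ and $q=\min\{k,\lfloor n/100\rfloor\}$, with $c'$ a small absolute constant. If $n<100$, the claim is trivial. If $q=k$, use $n\le c'(\kappa k)^{1/3}$ and $n\le c'N^{1/5}k^{3/10}$. Otherwise $q\ge n/200$, and we use $n\le c'\kappa^{1/2}$ and $n\le c'N^{2/7}$. In both cases $\kappa_f\le\kappa$ and $N_f\le N$. Hence more than $10^{-6}n$ queries are necessary.

**Part (b).** We work on the line. Fix a smooth $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. For a small constant $c'$, let $r_0=1$ and $r_{j+1}=c'r_j^2$. Start from $a_0=0$ and $\phi_0(x)=x^2/2$. With independent uniform signs $\sigma_j$, set

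$$a_{j+1}=a_j+2\sigma_jr_{j+1},\qquad\phi_{j+1}(x)=\phi_j(x)-2\sigma_jr_{j+1}(x-a_j)\,\chi\Big(\frac{x-a_j}{r_j}\Big).$$

On $I_j=[a_j-r_j,a_j+r_j]$, the function $\phi_j$ equals $(x-a_j)^2/2$ plus a constant. The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$.

The perturbations have second and third derivatives of size $O(c')$, on disjoint sets. So for every depth $J$ we have $\frac12\le\phi_J''\le\frac32$ and $|\phi_J'''|\le1$. The minimizer $a_J$ satisfies $|a_J|\le3c'$.

Let $f(x)=(8m^3/\gamma^2)\,\phi_J(\gamma x/(2m))$. This function is $(m,3m,\gamma)$-regular, and its initial gap is at most $m^3/\gamma^2\le E_0$. We may assume that $\Lambda$ exceeds a large constant. Choose the largest $J$ with $r_J^2\ge\gamma^2\epsilon/m^3$. Since $r_j=(c')^{2^j-1}$, we have $J\ge\Lambda/2$. Success requires a rescaled query in $I_J$.

Suppose $\sigma_0,\dots,\sigma_{j-1}$ have been exposed. A query outside $I_j$ can be answered without further signs. For a query inside $I_j$ with $j<J$, expose $\sigma_j$ and repeat with $j+1$. Each further exposure has conditional probability at most $1/2$, so a query exposes at most two signs in expectation. A query in $I_J$ forces all $J$ signs to be exposed. Thus $t$ queries succeed with probability at most $2t/J$. □

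### A.6. Proof of Theorem 5

Put $\eta=1/(64S)$ and $w=\eta\sqrt k$. Take $k$ disjoint blocks of $B=\lceil4/\eta^2\rceil$ coordinates. Let $\bar x$ be the indicator of one uniformly chosen coordinate from each block, chosen independently. Let $H$ vanish on $(-\infty,0]$ and satisfy $H''(t)=\min\{t_+/w,1\}$. Define

$$\nu(x)=\sqrt{\|x\|^2+k},\qquad\ell(x)=\frac{\langle\bar x,x\rangle}{\sqrt k}-\eta\nu(x),\qquad\phi(x)=\frac{\|x\|^2}2-\frac{H(\ell(x))}{(1+\eta)^2},$$

$$f(x)=\tfrac12\|x\|^2-\langle\mathbf 1,x\rangle+4S\phi(x).$$

We have

$$\nabla^2\phi=\mathrm{Id}-(1+\eta)^{-2}\big[H''(\ell)\nabla\ell\nabla\ell^\top-\eta H'(\ell)\nabla^2\nu\big].$$

Here $\|\nabla\ell\|\le1+\eta$, $0\le H'(\ell)\le\nu$, $0\preceq\nabla^2\nu\preceq\mathrm{Id}/\nu$ and $\|\nabla^3\nu\|=O(\nu^{-2})$. Hence $0\preceq\nabla^2\phi\preceq2\,\mathrm{Id}$, and $\nabla^2\phi$ is $O(1/w)$-Lipschitz. So $f$ is $(1,9S,O(S^2/\sqrt k))$-regular.

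Since $H(t)\le t_+^2/2$, we have $\phi\ge0$ and $f^*\ge-k/2$. As $f(0)=0$, we may take $E_0=k/2$. Then $\kappa_f\le9S\le\kappa$ and $N_f=O(S^2)\le N$, so a rescaling of $f$ lies in $\mathcal F$.

Since $H(t)\ge(t-w)_+^2/2$ and $\ell(\bar x)=\sqrt k(1-\sqrt2\eta)$, we have $\phi(\bar x)\le4\eta k$. Hence $f^*\le f(\bar x)\le-k/4$.

On the open set $\{\ell<0\}$, the function $f$ equals

$$f_0(x)=\tfrac{1+4S}2\|x\|^2-\langle\mathbf 1,x\rangle .$$

This function does not depend on $\bar x$, and it exceeds $-k/8$ at every $Sk$-sparse point. A successful run must therefore query a point with $\ell\ge0$.

We have $\ell(0)<0$. For fixed $x\ne0$, the variable $\langle\bar x,x\rangle$ is a sum of $k$ independent terms. Its mean is at most $\sqrt{k/B}\,\|x\|\le\eta\sqrt k\|x\|/2$, and the squared ranges of the terms sum to at most $4\|x\|^2$. Hoeffding's inequality gives $\Pr(\ell(x)\ge0)\le e^{-\eta^2k/8}$.

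A union bound over the $t$ queries of the run on $f_0$ bounds the success probability by $te^{-\eta^2k/8}$. □
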